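\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\begin{center}
\textbf{A Logarithmic Barrier for Monotone Bounds on the \(\gamma_{2,2}\)-functional}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a symmetric \(d\times d\) Gaussian matrix with independent entries, Diaconu constructed admissible sequences whose squared chaining series is \(O(C^2)\), where \(C\) is the closed-form expression in the variances that determines the expected operator norm. This bound is within a factor \(O(\log d)\) of the optimal value of the series. This work shows that the factor is unavoidable: every upper bound computed from the variances by at most \(\exp(d^{c/\log\log d})\) nondecreasing binary operations loses \(\Omega(\log d)\) on some matrix. More generally, the best worst-case loss of such bounds for the \(\gamma_{2,p}\)-functional is \(\Theta((\log d)^{\min(1-1/p,1/2)})\) for all \(1\le p\le\infty\). For \(p>1\), the same barrier holds for arbitrary polynomial-time algorithms, up to powers of \(\log\log d\), unless every problem in NP can be solved in time \(n^{(\log\log n)^{O(1)}}\).
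\end{abstract}

\section{Introduction}

Let \(d\ge2\), and call a symmetric matrix \(B=(b_{ij}^2)_{1\le i,j\le d}\), \(b_{ij}\ge0\), a \emph{profile}. It determines the symmetric random matrix \(Z=(b_{ij}g_{ij})\), with \((g_{ij})_{i\le j}\) independent standard Gaussians. The canonical pseudometric of the process \(t\mapsto t^TZt\) is
\begin{equation}\label{metric}
d_B(x,y)=\Big(\sum_i b_{ii}^2(x_i^2-y_i^2)^2+4\sum_{i<j}b_{ij}^2(x_ix_j-y_iy_j)^2\Big)^{1/2}.
\end{equation}
A sequence \((\mathcal A_h)_{h\ge0}\) of subsets of \(\mathbb S^{d-1}\) is admissible if \(|\mathcal A_0|=1\) and \(|\mathcal A_h|\le2^{2^h}\). For \(1\le p\le\infty\), let
\[
\gamma_{2,p}(B)=\inf_{\mathcal A}\ \sup_{t\in\mathbb S^{d-1}}\big\|\big(2^{h/2}d_B(t,\mathcal A_h)\big)_{h\ge0}\big\|_{\ell_p}.
\]
These quantities are nonincreasing in \(p\). The case \(p=1\) is Talagrand's \(\gamma_2\)-functional, and \(p=\infty\) is, up to constants, Sudakov's lower bound for the expected supremum of the process.

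For \(p=1\) there is a closed formula. Let \(b_1^*\ge\dots\ge b_d^*\) be the row maxima of \((b_{ij})\) in decreasing order, and set
\[
C(B)=\max\Big(\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2},\ \max_i b_i^*\sqrt{\log_2(i+1)}\Big).
\]
Following work of van Handel~\cite{vh}, Lata{\l}a, van Handel and Youssef~\cite[Theorem 1.1]{lvy} proved that\footnote{The symbols \(\lesssim,\gtrsim,\asymp\) hide universal constants, which in particular do not depend on \(p\). Logarithms without a base are natural, and \([n]=\{1,\dots,n\}\).} \(\E\|Z\|\asymp C(B)\). The majorizing measure theorem~\cite{tal} turns this into \(\gamma_{2,1}(B)\asymp C(B)\). In search of the admissible sequences behind this fact, Diaconu~\cite{dia} proposed the series \(\sum_h2^hd_B(t,\mathcal A_h)^2\) as a more tractable proxy, and built a sequence witnessing
\begin{equation}\label{diac}
\gamma_{2,2}(B)^2\lesssim C(B)^2.
\end{equation}

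This paper asks how far the right-hand side of (\ref{diac}) can be improved. Standard arguments limit the possible gain. Throughout,
\[
\kappa(p)=\min(1-1/p,\,1/2).
\]

\begin{proposition}\label{compare}
For every profile \(B\) and \(1\le p\le\infty\),
\[
(\log d)^{-\kappa(p)}\,C(B)\lesssim\gamma_{2,p}(B)\lesssim C(B).
\]
\end{proposition}

Talagrand's ellipsoid theorem~\cite[Section 4.1]{tal} suggests that a gain is available. For an ellipsoid, \(\gamma_{2,1}^2\) is governed by the \(\ell_1\)-norm of the squared semiaxes and \(\gamma_{2,2}^2\) by their weak \(\ell_1\)-norm, which can be smaller by a logarithmic factor. One might therefore expect a two-sided version of (\ref{diac}), with the row sums in \(C(B)\) replaced by finer statistics of \(B\).

To rule this out, a notion of explicit bound is needed. A \emph{monotone circuit} is a list of functions of \(B\). Each is either an entry \(b_{ij}^2\) or of the form \(\phi(f_1,f_2)\), where \(f_1,f_2\) occur earlier in the list and \(\phi:[0,\infty)^2\to[0,\infty)\) is any function nondecreasing in both arguments. Its size is the length of the list, and its value \(F(B)\) is the last function. These are the monotone real circuits of Pudl\'ak~\cite{pud} and Haken and Cook~\cite{hc}. They allow sums, products, positive powers, maxima, minima, sorting, and constants depending on \(d\). Thus \(C(B)\) has size \(O(d^2)\), while mixed Lorentz norms of \(B\) and traces of its first \(d\) powers have polynomial size. Note that \(\gamma_{2,p}(B)\) is itself nondecreasing in each variance.

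\begin{theorem}\label{main}
There are universal constants \(c,d_0>0\) with the following property. Let \(d\ge d_0\) and \(1\le p\le\infty\). Let \(F\) be a monotone circuit of size at most \(\exp(d^{c/\log\log d})\) such that \(F(B)\ge\gamma_{2,p}(B)\) for all profiles of dimension \(d\). Then some nonzero profile of dimension \(d\) satisfies
\[
F(B)\gtrsim C(B)\gtrsim(\log d)^{\kappa(p)}\,\gamma_{2,p}(B).
\]
\end{theorem}

Together with Proposition~\ref{compare}, this shows that a multiple of \(C(B)\) has the best worst-case accuracy among all such bounds, up to a constant and for every \(p\). In particular, (\ref{diac}) loses a factor of order \(\log d\), and so does every monotone replacement of the stated size. The theorem is unconditional. Moreover, a single random profile, independent of \(F\) and \(p\), defeats each \(F\) with probability close to one (Theorem~\ref{random}). Under a complexity assumption, monotonicity can be dropped at a small cost.

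\begin{theorem}\label{algo}
There is a universal constant \(c_1\) such that the following holds for each fixed \(1<p\le\infty\). Suppose a deterministic polynomial-time algorithm, given a rational profile \(B\) of sufficiently large dimension \(d\), outputs \(F(B)\) with
\[
\gamma_{2,p}(B)\le F(B)\le\Big(\frac{\log d}{(\log\log d)^{c_1}}\Big)^{\kappa(p)}\gamma_{2,p}(B).
\]
Then \(\mathrm{NP}\subset\mathrm{DTIME}(n^{(\log\log n)^{O(1)}})\).
\end{theorem}

In these senses, both the proxy of \cite{dia} and Sudakov's bound are harder to evaluate than the supremum they are meant to estimate. This contrasts with the algorithms of Meka~\cite{meka} and Borst et al.~\cite{bdos}, which approximate expected suprema and \(\gamma_2\) efficiently for explicitly listed finite index sets.

The proofs exploit the lack of convexity of the weak \(\ell_1\)-norm: a mixture of rows can be nearly flat even though each row is spread over logarithmically many scales. A system of constraints is encoded in a profile so that a satisfying assignment yields a flat mixture, whereas no flat mixture exists if every assignment satisfies few constraints. Several ingredients have precedents.
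\begin{itemize}
\item Geometrically spaced layers are used to obtain logarithmic hardness for unique coverage by Demaine et al.~\cite{dfhs} and Guruswami and Lee~\cite{gl}.
\item The circuit lower bound follows the approximation method of Razborov~\cite{raz} and Alon and Boppana~\cite{ab}, in the robust sunflower form of Rossman~\cite{ros} and Cavalar, Kumar and Rossman~\cite{ckr}. See \cite[Theorem 3.3]{cfmsy} for a general Boolean criterion and \cite{bm} for an application to approximating cliques. The adaptation to real gates needed here is proved in full.
\item Satisfiability, viewed as a monotone function of the allowed local assignments, is used against real circuits by Fleming et al.~\cite{fppr}.
\item Theorem~\ref{algo} relies on the probabilistically checkable proofs of Dinur, Harsha and Kindler~\cite{dhk}.
\end{itemize}

Section~\ref{special} estimates \(\gamma_{2,p}\) for a class of bipartite profiles. Section~\ref{stages} describes the stages of the construction and derives the theorems from them, with the proofs of the propositions deferred to section~\ref{proofs}. Section~\ref{limits} discusses what the argument leaves open.

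\section{A Special Class}\label{special}

Let \(A\in[0,1]^{n\times n'}\) be a matrix each of whose rows sums to \(0\) or \(1\). Define
\[
\|\alpha\|_{1,\infty}=\sup_{\tau>0}\tau\,|\{j:\alpha_j\ge\tau\}|,\qquad W(A)=\sup_\mu\|\mu A\|_{1,\infty},
\]
where \(\mu\) runs over probability row vectors. For integers \(T\ge n\) and \(d\ge n+n'T\), identify \([n]\) and \([n']\times[T]\) with disjoint subsets of \([d]\). Let \(B_{A,T}\) be the profile with
\[
b^2_{i,(j,s)}=b^2_{(j,s),i}=A_{ij}/T\qquad(i\in[n],\ j\in[n'],\ s\in[T])
\]
and all other entries zero. Repeating each column \(T\) times makes the first \(n\) coordinates cheap to approximate, which reduces the problem to ellipsoids.

\begin{theorem}\label{bip}
For \(B=B_{A,T}\) and \(1\le p\le\infty\),
\[
W(A)^{1/2}\lesssim\gamma_{2,p}(B)\lesssim\big(W(A)+n/T\big)^{\kappa(p)}.
\]
\end{theorem}

The volumetric bound is used repeatedly: for \(0<\epsilon\le1\), the unit ball and the unit sphere of \(\R^q\) each contain an \(\epsilon\)-net of size at most \((3/\epsilon)^q\).

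\subsection{Packing and Covering}

\begin{lemma}\label{pack}
Let \(B\) be any profile, \(x\in\mathbb S^{d-1}\), and \(J\ne\emptyset\) a set of indices on which \(x\) vanishes. Then
\[
\gamma_{2,\infty}(B)^2\gtrsim|J|\cdot\min_{j\in J}\sum_ib_{ij}^2x_i^2.
\]
\end{lemma}

\begin{proof}
Denote the minimum by \(\tau\). For unit vectors \(y,y'\) supported on \(J\), (\ref{metric}) gives
\[
d_B\Big(\frac{x+y}{\sqrt2},\frac{x+y'}{\sqrt2}\Big)^2\ge\tau\|y-y'\|^2.
\]
By the Gilbert--Varshamov bound, there are at least \(\max(2,e^{|J|/8})\) such vectors at mutual distance at least \(1\). Let \(h\) be the largest index at which admissibility forces \(|\mathcal A_h|\) to be less than this number. Then \(2^h\gtrsim|J|\). Two of the points \((x+y)/\sqrt2\) share a nearest point in \(\mathcal A_h\), so one of them is at distance at least \(\sqrt\tau/2\) from \(\mathcal A_h\).
\end{proof}

The next lemma is a form of Talagrand's estimates for ellipsoids~\cite{tal}. A proof is included because one sequence must serve two exponents.

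\begin{lemma}\label{ell}
Let \(\alpha\in[0,\infty)^q\) and \(\|y\|_\alpha^2=\sum_j\alpha_jy_j^2\). There are subsets \(E_h(\alpha)\), \(h\ge0\), of the Euclidean unit ball, with \(\log|E_h(\alpha)|\lesssim2^h\), such that for each \(y\) in this ball the numbers \(e_h=2^{h/2}\min_{y'\in E_h(\alpha)}\|y-y'\|_\alpha\) satisfy
\[
\sum_he_h\lesssim\|\alpha\|_1^{1/2},\qquad\sum_he_h^2\lesssim\|\alpha\|_{1,\infty}.
\]
\end{lemma}

\begin{proof}
Assume \(\alpha\) is nonincreasing. For \(1\le2^l\le q\), put \(I_l=[q]\cap[2^l,2^{l+1})\) and \(\beta_l^2=2^l\alpha_{2^l}\). Then \(\sum_l\beta_l^2\le2\|\alpha\|_1\) and \(\max_l\beta_l^2\le\|\alpha\|_{1,\infty}\).

Let \(E_h(\alpha)\) consist of the vectors in the unit ball that vanish on \(I_l\) for \(l>h\), and whose restriction to each \(I_l\), \(l\le h\), equals \(sz\) for some \(s\in2^{-h}\mathbb Z\cap[0,1]\) and some \(z\) in a fixed \(2^{l-h}\)-net of the unit sphere of \(\R^{I_l}\). Then
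\[
\log|E_h(\alpha)|\le\sum_{l\le h}\big(\log(2^h+1)+2^l\log(3\cdot2^{h-l})\big)\lesssim2^h.
\]
Let \(s_l\) be the Euclidean norm of \(y\) on \(I_l\). Round \(s_l\) down and approximate the direction. The Euclidean error on \(I_l\) is at most \(2^{l-h}s_l+2^{-h}\) for \(l\le h\), and equals \(s_l\) for \(l>h\). Hence
\[
e_h\le\sum_l2^{-|h-l|/2}\beta_ls_l+4\cdot2^{-h/2}\max_l\beta_l.
\]
Both claims follow from Young's convolution inequality and \(\sum_ls_l^2\le1\), using Cauchy--Schwarz for the first.
\end{proof}

\subsection{Bipartite Profiles}

\begin{proof}[Proof of Theorem~\ref{bip}]
For the lower bound, apply Lemma~\ref{pack} with \(x_i=\sqrt{\mu_i}\) for \(i\in[n]\) and \(J=\{j:(\mu A)_j\ge\tau\}\times[T]\).

For the upper bound, regard (\ref{metric}) as a pseudometric on \(\R^d\). Let \(t\in\mathbb S^{d-1}\) have restrictions \(x\) to \([n]\) and \(y\) to \([n']\times[T]\). Put \(\nu_i=\lceil nx_i^2\rceil/n\). Since \(\sum_i\nu_i\le2\), there are at most \(\binom{3n}{n}\le8^n\) possible vectors \(\nu\). The weights \(\alpha^\nu_{(j,s)}=(\nu A)_j/T\) satisfy
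\[
\|\alpha^\nu\|_1\le2,\qquad\|\alpha^\nu\|_{1,\infty}\le2W(A).
\]
For \(x',y'\) in the respective unit balls, the identity \(x\otimes y-x'\otimes y'=x\otimes(y-y')+(x-x')\otimes y'\) yields
\begin{equation}\label{split}
d_B\big(t,(x',y',0)\big)\le2\|y-y'\|_{\alpha^\nu}+2T^{-1/2}\|x-x'\|.
\end{equation}

If \(2^h<2n\), let \(\mathcal A'_h=\{0\}\), and note that \(d_B(t,0)\le2T^{-1/2}\). Otherwise, let \(\mathcal A'_h\) consist of all \((x',y',0)\) with \(x'\) in a \(3\cdot2^{-2^h/n}\)-net of the unit ball of size at most \(2^{2^h}\), and \(y'\in\bigcup_\nu E_h(\alpha^\nu)\). Then \(\log|\mathcal A'_h|\lesssim2^h\). Because \(\sum_h2^{h/2}2^{-2^h/n}\lesssim\sqrt n\), Lemma~\ref{ell} and (\ref{split}) show that \(e_h=2^{h/2}d_B(t,\mathcal A'_h)\) satisfies
\[
\|e\|_1\lesssim1,\qquad\|e\|_2\lesssim(W(A)+n/T)^{1/2}.
\]
Now use \(\|e\|_p\le\|e\|_1^{2/p-1}\|e\|_2^{2-2/p}\) for \(p\le2\), and \(\|e\|_p\le\|e\|_2\) for \(p\ge2\).

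Finally, replace each point by a \(d_B\)-nearest point of the sphere, which at most doubles the distances, and delay the sequence by a universal number of steps. The result is admissible and obeys the same bounds up to a constant.
\end{proof}

\section{From Constraints to Variances}\label{stages}

By Theorem~\ref{bip}, it suffices to produce matrices \(A\) for which \(W(A)\) is hard to estimate. This is done in stages.

\subsection*{Constraint Systems}

Fix a finite set of variables, an alphabet \(\Sigma\) with \(|\Sigma|\ge2\), and \(m\) constraints of arity \(a\). Constraint \(j\) reads \(a\) distinct variables \(x(j,1),\dots,x(j,a)\). A pair \((j,i)\in[m]\times[a]\) is called a \emph{slot}, and it \emph{carries} the variable \(x(j,i)\). For an assignment \(\varphi\) of letters to the variables, let \(\varphi|_j\in\Sigma^a\) be the word read by constraint \(j\). Put \(U=[m]\times\Sigma^a\). A set \(R\subset U\) lists the words allowed by each constraint, and its value is
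\[
\val(R)=\max_\varphi\frac1m\big|\{j:(j,\varphi|_j)\in R\}\big|.
\]
Fix also \(\varepsilon\in[1/m,1)\) and \(k\in\mathbb N\), and set
\begin{equation}\label{param}
N=2am|\Sigma|^a,\quad\theta=\frac{\log(1/\varepsilon)}{a\log N},\quad L=\Big\lfloor\frac{k\log(1/\varepsilon)}{48a}\Big\rfloor,\quad\eta=2e^{-k\theta^2/4000}.
\end{equation}
It is assumed that \(L\ge1\). Note that \(N\ge4\), \(\theta\le1\) and \(2^L\le m^k\).

\subsection*{Two Statistics}

Given \((j,\sigma)\in U\), generate a pair \((v,w)\) by tossing a fair coin.
\begin{itemize}
\item On heads, choose \(i\in[a]\) uniformly, and then a uniform slot \(o\) among those carrying \(x(j,i)\). Let \(v=(o,\sigma_i)\), and let \(w\) be an independent uniform element of \([m]\).
\item On tails, choose \(o\) uniformly among all slots. Let \(v=(o,*)\), where \(*\notin\Sigma\), and \(w=j\).
\end{itemize}
Applying this procedure independently to the coordinates of an element of \(U^k\) produces \((v,w)\in\mathcal V\times\mathcal W\), where
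\[
\mathcal V=\big([m]\times[a]\times(\Sigma\cup\{*\})\big)^k,\qquad\mathcal W=[m]^k.
\]
Put \(Q=(2am)^k\) and \(M=m^k\). When the input has law \(\mu\), write \(P(v,w)\), \(P(v)\) and \(P(w\mid v)\) for the joint, marginal and conditional mass functions of the output.

\begin{proposition}\label{stat}
If \(\val(R)=1\), then for some probability measure \(\mu\) on \(R^k\), the law \(P\) is uniform on \(\mathcal V_0\times\mathcal W\) for a set \(\mathcal V_0\) of size \(Q\). If \(\val(R)\le\varepsilon\), then for every probability measure \(\mu\) on \(R^k\), with probability at least \(1-\eta\) the output satisfies
\begin{equation}\label{good}
Q\,P(v)\le2^{-L}\qquad\text{or}\qquad M\,P(w\mid v)\ge2^L.
\end{equation}
\end{proposition}

Thus, when the value is small, either \(v\) is much more dispersed or \(w\) is much more concentrated than in the satisfiable case.

\subsection*{Aligning Scales}

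The next stage converts either alternative in (\ref{good}) into a spread over \(L\) scales. It uses the pairwise independent hash functions of Carter and Wegman~\cite{cw}.

Take a prime \(q\in[N^{3k},2N^{3k}]\), and identify each of \(\mathcal V\) and \(\mathcal W\) with a subset of \(\mathbb Z_q\). For \(l\in[L]\), let \(D_l=2^lQM\le N^{3k}\). Given \((v,w)\), choose \(l\in[L]\) and \(s\in\mathbb Z_q^4\) independently and uniformly, and then \(u\) uniformly in \(\{0,\dots,2^l-1\}\). With all residues taken to be the least nonnegative ones, set
\[
f(v)=\big((s_1v+s_2)\bmod q\big)\bmod D_l,\qquad g(w)=\big((s_3w+s_4)\bmod q\big)\bmod M,
\]
\begin{equation}\label{hash}
y=\Big(f(v)+\big((g(w)+u)\bmod M\big)\Big)\bmod D_l.
\end{equation}

Define \(A(R)\) with rows indexed by \(U^k\) and columns indexed by the triples \((l,s,y)\). A row whose index lies in \(R^k\) is the law of \((l,s,y)\) obtained by passing that index through both stages. All other rows are zero.

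\begin{proposition}\label{align}
If \(\val(R)=1\), then \(W(A(R))\ge1/128\). If \(\val(R)\le\varepsilon\), then \(W(A(R))\le16/L+\eta\).
\end{proposition}

The matrix \(A(R)\) has \(|U|^k\le N^k\) rows and at most \(Lq^4N^{3k}\le16N^{16k}\) columns. Take \(T=L|U|^k\le N^{2k}\). Since \(17N^{18k}\le N^{21k}\), the profile
\[
B(R)=B_{A(R),T}
\]
is defined in every dimension \(d\ge N^{21k}\). It is rational and computable in time polynomial in \(d\). Each entry is a nonnegative number independent of \(R\), multiplied by the indicator that at most \(k\) prescribed elements belong to \(R\). Theorem~\ref{bip} and Proposition~\ref{align} give
\begin{equation}\label{gap}
\begin{aligned}
\val(R)=1&\ \Longrightarrow\ \gamma_{2,\infty}(B(R))\ge c_0,\\
\val(R)\le\varepsilon&\ \Longrightarrow\ \gamma_{2,p}(B(R))\lesssim(1/L+\eta)^{\kappa(p)}\quad(1\le p\le\infty),
\end{aligned}
\end{equation}
for a universal constant \(c_0>0\).

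\subsection*{Fooling Monotone Circuits}

\begin{proposition}\label{fool}
Let \(U\) be a finite set with \(|U|\ge2\), let \(r\in\mathbb N\) and \(\rho\in(0,1)\), and put \(\Delta=24r^2\rho^{-1}\log(|U|+1)\). Let \(Y\) contain each element of \(U\) independently with probability \(\rho\). Let \(X\) be a random subset of \(U\) with
\begin{equation}\label{spread}
\PP(I\subset X)\le(4\Delta)^{-|I|}\qquad(|I|\le2r).
\end{equation}
Suppose \(F:2^U\to[0,\infty)\) is computed by a monotone circuit of size at most \(2^r\), whose inputs are nondecreasing functions on \(2^U\), each depending on at most \(r\) elements. If \(F(X)\ge\tau_0\) almost surely, then
\[
\PP(F(Y)<\tau_0)\le(2/3)^r.
\]
\end{proposition}

\subsection*{A Hard Profile}

The stages combine into the following result. Theorem~\ref{main} is the case \(K=\log d\), because \(\gamma_{2,p}\ge\gamma_{2,\infty}\).

\begin{theorem}\label{random}
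There are universal constants \(c,d_0>0\) such that for \(d\ge d_0\) and \(2\le K\le\log d\), there is a random profile \(\mathbf B\) of dimension \(d\) with the following properties.
\begin{enumerate}
\item[(a)] Almost surely, \(C(\mathbf B)\asymp1\) and \(\gamma_{2,p}(\mathbf B)\lesssim K^{-\kappa(p)}\) for all \(1\le p\le\infty\).
\item[(b)] If a monotone circuit \(F\) of size at most \(\exp(d^{c/\log K})\) satisfies \(F(B)\ge\gamma_{2,\infty}(B)\) for all profiles of dimension \(d\), then
\[
\PP(F(\mathbf B)\ge c)\ge1-\exp(-d^{c/\log K}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(k=\lceil4\cdot10^7\log K\rceil\) and \(r=\lfloor d^{1/(777k)}\rfloor\). Since \(k\lesssim\log\log d\), taking \(d_0\) large ensures that \(r\ge k\) and that \(r\) exceeds any prescribed constant. Choose
\[
a=2,\qquad m=r^{20},\qquad|\Sigma|=r^8,\qquad\rho=1/r,\qquad\varepsilon=2/r.
\]
Then \(N=4r^{36}\le r^{37}\), so \(N^{21k}\le d\). Moreover, (\ref{param}) gives \(\theta\ge1/100\), \(\eta\le2/K\) and \(L\gtrsim\log d\ge K\).

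Take two disjoint sets of \(r^{16}\) variables, and let each constraint read an independent uniform variable from each set. The probability that, for some \(z\le r\), there are \(2z+1\) constraints reading only variables from one set of size \(z\) is at most
\[
\sum_{1\le z\le r}(2r^{16})^z\big(m\,(r/r^{16})^2\big)^{2z+1}\le\sum_{z\ge1}(2r^{-4})^z<1.
\]
Fix a choice for which this does not occur. Then any \(z\le2r\) distinct constraints read at least \(z/2\) variables.

Let \(X=\{(j,\varphi|_j):j\in[m]\}\) for a uniformly random assignment \(\varphi\), so that \(\val(X)=1\). A set \(I\) can be contained in \(X\) only if its elements involve distinct constraints. If also \(|I|\le2r\), the inclusion prescribes at least \(|I|/2\) values of \(\varphi\). Hence \(\PP(I\subset X)\le r^{-4|I|}\). As \(\Delta\lesssim r^3\log r\), condition (\ref{spread}) holds.

Let \(Y\) be as in Proposition~\ref{fool}. For fixed \(\varphi\), the number of \(j\) with \((j,\varphi|_j)\in Y\) is binomial with mean \(r^{19}\). Chernoff's inequality and a union bound give
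\[
\PP(\val(Y)>2/r)\le\exp\big(16r^{16}\log r-r^{19}/3\big).
\]
Therefore the event \(\{Y\ne\emptyset,\ \val(Y)\le\varepsilon\}\) has probability at least \(1/2\). Let \(\mathbf B\) have the law of \(B(Y)\) conditioned on this event.

The bounds on \(\gamma_{2,p}\) in (a) follow from (\ref{gap}). Some row of \(\mathbf B\) sums to \(1\), so Proposition~\ref{compare} gives \(1\le C(\mathbf B)\lesssim\gamma_{2,1}(\mathbf B)\lesssim1\).

For (b), choose \(c\le c_0\) so small that, for \(d\ge d_0\),
\[
\exp(d^{c/\log K})\le2^r,\qquad2(2/3)^r\le\exp(-d^{c/\log K}).
\]
By (\ref{gap}), \(F(B(X))\ge c_0\). Each entry of \(B(R)\) is nondecreasing in \(R\) and depends on at most \(k\le r\) elements. Proposition~\ref{fool}, applied to \(R\mapsto F(B(R))\), therefore yields \(\PP(F(\mathbf B)<c_0)\le2(2/3)^r\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{algo}]
By \cite[Theorems 1.4 and 1.7]{dhk}, there are constants \(c_2\ge2\) and \(c_3\in(0,1]\) with the following property. For large \(n\), a SAT instance of length \(n\) can be transformed in polynomial time into a constraint system with
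\[
n\le m\le n^{O(1)},\qquad a=\lceil(\log\log n)^{c_2}\rceil,\qquad2\le|\Sigma|\le n,
\]
whose value is \(1\) if the instance is satisfiable and at most \(\varepsilon=n^{-c_3}\) otherwise. Here all constraints have been repeated equally often to ensure \(m\ge n\), and padded with dummy variables to have the same arity. The allowed set \(R\) can be listed in time \(N^{O(1)}\).

Take \(k=a^5\) and \(d=N^{21k}\). Since \(\log N\lesssim a\log n\),
\[
\log n\le\log d\lesssim a^6\log n,\qquad L\asymp a^4\log n,\qquad k\theta^2\gtrsim a\ge(\log\log n)^2.
\]
For large \(n\), it follows that \(\eta\le1/L\) and \(L\gtrsim\log d/(\log\log d)^{2c_2}\). Put \(c_1=2c_2+1\). By (\ref{gap}), the algorithm returns at least \(c_0\) on \(B(R)\) for satisfiable instances, and \(O((\log\log d)^{-\kappa(p)})=o(1)\) for the others. This decides SAT in time \(d^{O(1)}=n^{(\log\log n)^{O(1)}}\).
\end{proof}

\section{Proofs}\label{proofs}

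The four subsections below justify Propositions~\ref{compare}--\ref{fool}, in this order.

\subsection{Comparing the Functionals}

\begin{proof}[Proof of Proposition~\ref{compare}]
Let \(b=\max_{i,j}b_{ij}\). Evaluating (\ref{metric}) at pairs of basis vectors \(e_i,e_j\) and at the pairs \((e_i\pm e_j)/\sqrt2\) shows that the diameter of the sphere is at least \(b\). Hence \(b\le2\gamma_{2,\infty}(B)\). The majorizing measure theorem and the generic chaining bound~\cite{tal} give
\[
\gamma_{2,1}(B)\lesssim\E\|Z\|\le\E\sup_t|t^TZt-Z_{11}|+b\lesssim\gamma_{2,1}(B).
\]
By \cite{lvy}, \(\gamma_{2,1}(B)\asymp C(B)\), and the upper bound follows.

Lemma~\ref{pack} with \(x=e_i\) shows that the \(j\)th largest off-diagonal entry in row \(i\) of \(B\) is \(O(\gamma_{2,\infty}(B)^2/j)\). Summing over \(j\) and using the bound on \(b\) yields
\[
C(B)\lesssim\sqrt{\log d}\ \gamma_{2,\infty}(B),
\]
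which settles the lower bound for \(p\ge2\).

For \(p<2\), take any admissible sequence. Whenever \(2^h\ge d^2\), replace \(\mathcal A_h\) by a Euclidean \(3\cdot2^{-2^h/d}\)-net of the sphere of size at most \(2^{2^h}\). On the sphere \(d_B(x,y)\le3b\|x-y\|\), and at these levels \(2^h/d\ge2^{h/2}\), so they contribute \(O(b)\) to the series defining \(\gamma_{2,1}\). H\"older's inequality on the \(O(\log d)\) remaining levels gives
\[
C(B)\lesssim\gamma_{2,1}(B)\lesssim(\log d)^{1-1/p}\gamma_{2,p}(B).\qedhere
\]
\end{proof}

\subsection{Two Statistics}

\begin{proof}[Proof of Proposition~\ref{stat}]
Suppose \(\varphi\) satisfies all constraints, and let \(\mu\) be the \(k\)th power of the uniform measure on \(\{(j,\varphi|_j):j\in[m]\}\). In each coordinate and for either outcome of the coin, \(o\) is a uniform slot, \(v\) is determined by \(o\), and \(w\) is uniform and independent of \(o\). This proves the first claim.

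Suppose now that \(\val(R)\le\varepsilon\), and put \(\delta=\log(1/\varepsilon)/(2a)\).

\smallskip
\emph{1. The mean in one coordinate.} Let \(\mu\) be any probability measure on \(R\), let \(P\) be the law of the one-coordinate output, and set
\[
\xi=-\log\big(2amP(v)\big)+2\log\big(mP(w\mid v)\big).
\]
The goal of this step is \(\E\xi\ge\delta\).

Draw \((j,\sigma)\) from \(\mu\), draw \(i\in[a]\) independently and uniformly, and let \(x=x(j,i)\). Write \(\mu(j)\) and \(\mu(x)\) for the mass functions of \(j\) and \(x\), and \(\mu(\cdot\mid x)\) for that of \(\sigma_i\) given \(x\). Let \(\pi(x)\) be the fraction of slots carrying \(x\), and put \(z=m\mu(j)\). The number \(H=\E\log z\) is a relative entropy, so \(H\ge0\).

On heads, \(2amP(v)=\mu(x)\mu(\sigma_i\mid x)/\pi(x)\) and \(mP(w\mid v)=1\). On tails, \(2amP(v)=1\) and \(mP(w\mid v)=z\). Hence
\begin{equation}\label{mean}
2\E\xi=-\E\log\frac{\mu(x)}{\pi(x)}-\E\log\mu(\sigma_i\mid x)+2H.
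\end{equation}
For the first term, note that
\[
\E\Big[\frac{\mu(x)}{z\,\pi(x)}\Big]\le\frac1{am}\sum_{j,i}\frac{\mu(x(j,i))}{\pi(x(j,i))}=1,
\]
so Jensen's inequality gives \(\E\log(\mu(x)/\pi(x))\le H\).

For the second term, assign each variable \(x\) an independent letter with law \(\mu(\cdot\mid x)\), chosen arbitrarily if \(\mu(x)=0\). The expected fraction of satisfied constraints is at most \(\varepsilon\). Since \(\mu(j,\sigma)\le\mu(j)\),
\[
\E\Big[\frac1z\prod_{i'\in[a]}\mu(\sigma_{i'}\mid x(j,i'))\Big]\le\frac1m\sum_{(j,\sigma):\,\mu(j,\sigma)>0}\ \prod_{i'\in[a]}\mu(\sigma_{i'}\mid x(j,i'))\le\varepsilon.
\]
Jensen's inequality gives \(a\,\E\log\mu(\sigma_i\mid x)\le\log\varepsilon+H\). Substituting both bounds into (\ref{mean}) yields \(2\E\xi\ge2\delta+(1-1/a)H\ge2\delta\).

\smallskip
\emph{2. An exponential moment.} Each of the random variables \(2amP(v)\) and \(mP(w\mid v)\) is at most \(N\), and its reciprocal has mean at most \(N\). By convexity, \(\E e^{|\xi|/3}\le2N\le N^2\). Thus \(\E e^{|\xi|/\beta}\le e\) for \(\beta=6\log N\).

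Put \(\lambda=\delta/(2e\beta^2)\). As \(\delta/\beta=\theta/12\), one has \(\lambda\beta\le1\), and expanding the exponential gives
\begin{equation}\label{mgf}
\E e^{-\lambda\xi}\le1-\lambda\delta+(\lambda\beta)^2\,\E e^{|\xi|/\beta}\le1-\lambda\delta/2.
\end{equation}

\smallskip
\emph{3. All \(k\) coordinates.} Let \(\mu\) be a probability measure on \(R^k\), not necessarily a product. Write \(\omega_i=(v_i,w_i)\) and
\[
\xi_i=-\log\big(2amP(v_i\mid\omega_{<i})\big)+2\log\big(mP(w_i\mid v_i,\omega_{<i})\big).
\]
Conditionally on \(\omega_{<i}\), the pair \(\omega_i\) is the one-coordinate output for some measure on \(R\). Indeed, the randomness used in coordinate \(i\) is independent of the input and of \(\omega_{<i}\). So (\ref{mgf}) applies conditionally, and Markov's inequality gives
\begin{equation}\label{tail}
\PP\Big(\sum_i\xi_i\le\frac{k\delta}4\Big)\le e^{-k\lambda\delta/4}=e^{-k\theta^2/(1152e)}\le\frac\eta2.
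\end{equation}

To pass from sequential to global probabilities, let
\[
G=\frac{\prod_iP(w_i\mid v_i,\omega_{<i})}{P(w\mid v)}.
\]
Define conditional laws arbitrarily on null events. For each fixed \(v\), the numerator sums to \(1\) over \(w\), so \(\E G\le1\). Since \(\delta\ge\theta^2/2\),
\begin{equation}\label{tail2}
\PP(\log G\ge k\delta/24)\le e^{-k\delta/24}\le\eta/2.
\end{equation}
The chain rule gives \(P(v)=G\prod_iP(v_i\mid\omega_{<i})\). Outside the events in (\ref{tail}) and (\ref{tail2}), it follows that
\[
-\log\big(QP(v)\big)+2\log\big(MP(w\mid v)\big)=\sum_i\xi_i-3\log G>\frac{k\delta}8\ge3L.
\]
If (\ref{good}) failed, the left-hand side would be less than \(3L\log2\), a contradiction.
\end{proof}

\subsection{Aligning Scales}

\begin{proof}[Proof of Proposition~\ref{align}]
The case \(R=\emptyset\) is trivial. Otherwise, zero rows do not affect \(W\), so only measures \(\mu\) on \(R^k\) need be considered. Fix one, and generate \(v,w,l,s,u,y\) as in section~\ref{stages}. Let \(\Lambda\) be the conditional probability, given \((l,s)\), of the realized value of \(y\). The entry of \(\mu A(R)\) in column \((l,s,y)\) is then \(\Lambda/(Lq^4)\), whence
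\begin{equation}\label{weak}
\|\mu A(R)\|_{1,\infty}=\sup_{\tau>0}\E\psi_\tau,\qquad\psi_\tau=\frac\tau\Lambda\mathbf 1_{\{\Lambda\ge\tau\}}\le\min\Big(1,\frac\Lambda\tau,\frac\tau\Lambda\Big).
\end{equation}

Three estimates are needed:
\begin{equation}\label{lower}
\Lambda\ge2^{-l}P(v,w),\qquad\E[\Lambda^{-1}\mid l]\le D_l,
\end{equation}
\begin{equation}\label{upper}
\E[\Lambda\mid l,v,w]\le2^{-l}P(v,w)+\frac{2P(v)}M+\frac2{D_l}.
\end{equation}
The second holds because \(y\) takes at most \(D_l\) values given \((l,s)\). For the other two, view \(\Lambda\) as the probability that a fresh triple \((v',w',u')\), with the same \((l,s)\), produces the same \(y\) in (\ref{hash}). The functions \(f\) and \(g\) are independent given \(l\), and each has pairwise independent values. These values have point masses at most \(2/D_l\) and \(2/M\), respectively.
\begin{itemize}
\item If \((v',w')=(v,w)\), a collision means \(u'=u\), because \(2^l\le M\le D_l\). This contributes exactly \(2^{-l}P(v,w)\).
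\item If \(v'=v\) and \(w'\ne w\), a collision prescribes \(g(w')\) in terms of \(g(w),u,u'\). This contributes at most \(2P(v)/M\) on average.
\item If \(v'\ne v\), a collision prescribes \(f(v')\) in terms of \(f(v),g,u,u'\). This contributes at most \(2/D_l\) on average.
\end{itemize}

Suppose \(\val(R)=1\), and take \(\mu\) from Proposition~\ref{stat}. By (\ref{upper}), \(\E\Lambda\le4/(QM)\). Given \((l,s)\), the variable \(y\) now takes at most \(QM\) values, so \(\E\Lambda^{-1}\le QM\). Two applications of Markov's inequality show that
\[
\frac1{4QM}\le\Lambda\le\frac{16}{QM}
\]
with probability at least \(1/2\). Taking \(\tau=1/(4QM)\) in (\ref{weak}) gives \(W(A(R))\ge1/128\).

Suppose \(\val(R)\le\varepsilon\), and fix \(\mu\) and \(\tau\). The pairs violating (\ref{good}) contribute at most \(\eta\) to \(\E\psi_\tau\). Put \(S=P(v,w)+1/(QM)\). Either alternative in (\ref{good}) implies \(P(v)/M\le2^{-L}S\), so for the remaining pairs (\ref{upper}) gives
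\[
\E[\Lambda\mid l,v,w]\le4\cdot2^{-l}S.
\]
For such a pair, each \(l\) falls into at least one of three ranges.
\begin{enumerate}
\item If \(2^{-l}S\le\tau\), then \(\E[\psi_\tau\mid l,v,w]\le4\cdot2^{-l}S/\tau\). These bounds sum over the range to at most \(8\).
\item If \(2^l\tau<2P(v,w)\), then \(\psi_\tau\le2^l\tau/P(v,w)\) by (\ref{lower}). These bounds sum to at most \(4\).
\item If \(\tau D_l<2\), then \(\E[\psi_\tau\mid l]\le\tau D_l\) by (\ref{lower}). This range does not depend on \((v,w)\), and the bounds sum to at most \(4\).
\end{enumerate}
Since \(l\) is uniform in \([L]\) and independent of \((v,w)\), it follows that \(\E\psi_\tau\le\eta+16/L\).
\end{proof}

\subsection{Fooling Monotone Circuits}

The proof uses Janson's inequality~\cite[Theorem 2.14]{jlr} in the following form. For a nonempty family \(\mathcal G\) of nonempty subsets of \(U\), the probability that \(Y\) contains no member of \(\mathcal G\) is at most \(\exp(-E^2/(2D))\), where
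\[
E=\sum_{I\in\mathcal G}\rho^{|I|},\qquad D=\sum_{I,I'\in\mathcal G:\,I\cap I'\ne\emptyset}\rho^{|I\cup I'|}.
\]
The last sum is over ordered pairs, including \(I=I'\).

\begin{proof}[Proof of Proposition~\ref{fool}]
All functions on \(2^U\) below are nondecreasing. Say that \(f\) has \emph{width} at most \(s\) if \(f(R)=\max\{f(I):I\subset R,\ |I|\le s\}\) for all \(R\). Call \(I\) \emph{critical} for \(f\) if \(f(J)<f(I)\) for every proper subset \(J\) of \(I\). Every set \(R\) contains a critical set \(I\) with \(f(I)=f(R)\), and the size of a critical set is at most the width.

Put \(\zeta=(|U|+1)^{-3r}\). A \emph{violation} of \(f\) is a pair \((I,\tau)\) with
\[
|I|\le2r,\qquad f(I)<\tau,\qquad\PP(f(Y\cup I)<\tau)\le\zeta.
\]

\smallskip
\emph{1. Removing violations.} Let \(f\) have width at most \(2r\). While a violation exists, take one with the largest \(\tau\), and raise \(f\) to \(\max(f,\tau)\) on all supersets of \(I\). The width remains at most \(2r\). The value at \(Y\) changes only if \(I\subset Y\) and \(f(Y)<\tau\), which has probability at most \(\zeta\).

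The sets \(\{f<\tau'\}\) with \(\tau'>\tau\) are unchanged by this step. So the chosen thresholds never increase, and no \(I\) is used twice. After at most \((|U|+1)^{2r}\) steps, one obtains \(f^+\ge f\) of width at most \(2r\), without violations, such that
\begin{equation}\label{errY}
\PP\big(f^+(Y)\ne f(Y)\big)\le(|U|+1)^{-r}\le3^{-r}.
\end{equation}

\smallskip
\emph{2. Counting critical sets.} For \(1\le s\le2r\), the family \(\mathcal F\) of critical sets of \(f^+\) of size \(s\) has at most \(\Delta^s\) members. Suppose otherwise, and write \(\mathcal F_J=\{I\in\mathcal F:J\subset I\}\). Choose \(J\) maximal under inclusion subject to \(|\mathcal F_J|\ge\Delta^{-|J|}|\mathcal F|\). Since \(|\mathcal F|>\Delta^s\), one has \(s'=s-|J|\ge1\).

Let \(\mathcal G=\{I\setminus J:I\in\mathcal F_J\}\). By maximality, each nonempty set \(J'\) lies in at most \(\Delta^{-|J'|}|\mathcal G|\) members of \(\mathcal G\). Grouping pairs according to their intersection gives
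\[
\frac D{E^2}\le\sum_{i=1}^{s'}\binom{s'}i(\Delta\rho)^{-i}\le e^{2r/(\Delta\rho)}-1\le\frac{4r}{\Delta\rho}.
\]
By Janson's inequality, \(Y\) contains a member of \(\mathcal G\) except with probability at most \(e^{-\Delta\rho/(8r)}=\zeta\).

Let \(\tau=\min_{I\in\mathcal F_J}f^+(I)\). Then \(\PP(f^+(Y\cup J)<\tau)\le\zeta\), while criticality gives \(f^+(J)<\tau\). Thus \((J,\tau)\) is a violation, a contradiction.

\smallskip
\emph{3. Truncating.} Define \(f^\circ(R)=\max\{f^+(I):I\subset R,\ |I|\le r\}\). This function has width at most \(r\), and \(f^\circ\le f^+\). If \(f^\circ(X)\ne f^+(X)\), then \(X\) contains a critical set of \(f^+\) of size greater than \(r\). If \(f^\circ(X)>f^\circ(\emptyset)\), then \(X\) contains a nonempty one. Step 2 and (\ref{spread}) therefore give
\begin{equation}\label{errX}
\PP\big(f^\circ(X)\ne f^+(X)\big)\le\sum_{s>r}4^{-s}\le4^{-r},\qquad\PP\big(f^\circ(X)>f^\circ(\emptyset)\big)\le\frac13.
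\end{equation}

\smallskip
\emph{4. Traversing the circuit.} Assign an approximator \(\tilde g\) to each function \(g\) in the circuit. For an input, let \(\tilde g=g^\circ\). For \(g=\phi(g_1,g_2)\), the function \(f=\phi(\tilde g_1,\tilde g_2)\) has width at most \(2r\), because \(\phi\) is nondecreasing and both arguments have width at most \(r\). Let \(\tilde g=f^\circ\).

Induction along the circuit, with a union bound over the events in (\ref{errY}) and the first events in (\ref{errX}), shows that
\[
\PP\big(\tilde F(X)<F(X)\big)\le2^r\cdot4^{-r}\le\frac12,\qquad\PP\big(\tilde F(Y)>F(Y)\big)\le(2/3)^r.
\]
Thus \(\tilde F(X)\ge\tau_0\) with probability at least \(1/2\). The second bound in (\ref{errX}) then forces \(\tilde F(\emptyset)\ge\tau_0\). Hence \(\tilde F(Y)\ge\tau_0\) always, and the claim follows.
\end{proof}

\section{Limitations and Possible Extensions}\label{limits}

The results concern the value of \(\gamma_{2,p}(B)\) in the worst case over profiles. They do not exclude sharper bounds for restricted classes of matrices, or variational formulas that optimize over very large sets. Nor do they exclude the construction of nearly optimal admissible sequences. They do apply to any bound, valid for all profiles, that is proved for such a construction and is expressed by a small monotone circuit.

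For a bounded loss and fixed \(p>1\), Theorem~\ref{random} gives the size lower bound \(\exp(d^{\Omega(1)})\). For the optimal loss it gives \(\exp(d^{c/\log\log d})\). The difference arises in Proposition~\ref{stat}, where \(k\asymp\log K\) coordinates are used to bring \(\eta\) down to order \(1/K\). Whether Theorem~\ref{main} holds for circuits of size \(\exp(d^c)\) is left open.

Lastly, the powers of \(\log\log d\) in Theorem~\ref{algo} come only from the arity in \cite{dhk}. Suppose that result held with \(a=O(1)\) and a polynomial alphabet, as predicted by the sliding scale conjecture (see \cite[Conjecture 1.3]{dhk}). Then \(\theta\gtrsim1\), and taking \(k\) to be a large multiple of \(\log\log n\) would give \(L\asymp\log d\) and \(\eta\le1/L\) in (\ref{gap}). The barrier for polynomial-time algorithms would then match Proposition~\ref{compare} up to a constant, unless \(\mathrm{NP}\subset\mathrm{DTIME}(n^{O(\log\log n)})\).

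\end{document}
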